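# Checking Time-invariance in Additive Models for Longitudinal Data: Minimax Rates from Sparse Visits to Complete Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-varying additive model contains the time-invariant additive model commonly fitted to longitudinal data, and Zhang, Park and Wang asked for a procedure that checks the smaller model within the larger one. We determine how small a departure can be detected. Suppose that $n$ subjects have $N$ visits each, the unknown design density is bounded away from zero and infinity, and the errors have bounded conditional variance. Let the time-varying part have Hölder smoothness $s\ge 1/2$, and let the null model have at least two bounded components of $L^2$ smoothness $\beta\in[0,1/2]$. For covariates whose two-time densities are $O(|t-t'|^{-H})$ with $0<H<1$, the minimax separation rate is
$$n^{-1/2}+(nN)^{-s/(2s+1)}+(nN)^{-\beta},$$
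where the last term is determined up to a factor $(nN)^{o(1)}$. If the curves of such covariates and the response curves are completely observed, the rate is $n^{-1/2}$ even for null components that are merely bounded and measurable. For bounded $N$, the exponent is the same with no condition on the covariate paths. The test uses a one-pass backfitting algorithm with almost as many bins as observations. The lower bound matches two models on all small trees of a random graph.

**Key Words:** Backfitting, model checking, minimax testing, oracle property, occupation density, functional data.

## 1 Introduction

Additive models describe the effects of several covariates on a response without high-dimensional smoothing. For a response process $Y(t)$ and covariate processes $\mathbf Z(t)=(Z_1(t),\ldots,Z_d(t))^\top$, let $m(t,\mathbf z)=E(Y(t)\mid \mathbf Z(t)=\mathbf z)$. Zhang et al. (2013) introduced the time-varying additive model
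$$m(t,\mathbf z)=\mu_0(t)+\sum_{k=1}^d\mu_k(t,z_k)\tag{1}$$
and established oracle properties of smooth backfitting for it. Earlier work, such as Lin and Zhang (1999) and Carroll et al. (2009), used the time-invariant model
$$m(t,\mathbf z)=\mu_0+\sum_{k=1}^d\mu_k(z_k).\tag{2}$$
One purpose of (1) was to validate (2). Zhang et al. (2013) did so by inspecting fitted surfaces, and left a formal procedure as an open problem.

Several tests address related hypotheses. For independent data, Fan and Jiang (2005) and Mammen and Sperlich (2022) studied backfitting tests, and Abramovich et al. (2009) found optimal tests of additivity in white noise. Vogt (2015) tested time-invariance in time series regression. For longitudinal data, Hu et al. (2020) developed tests in a varying-coefficient additive model, and Patilea and Saidi (2026) studied goodness of fit for the mean under sparse sampling. Transitions from sparse to dense sampling in mean and covariance estimation were described by Cai and Yuan (2011) and Zhang and Wang (2016). To our knowledge, the minimax rate for testing (2) within (1) has not been determined under any sampling plan.

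The main obstacle is that (2) contains unknown functions. The covariate distribution changes with time, so any feature of $\mu_k$ that the fit misses can look like a time-varying effect. Shah and Peters (2020) showed that a similar confounding makes conditional independence untestable without restrictions. We therefore ask when a test has the *oracle property*: it detects departures of the same order as if the time-invariant components were known.

We answer this for $n$ subjects with $N$ visits each. We assume a design density bounded away from zero and infinity and errors with bounded conditional variance. Let $s\ge1/2$ be the smoothness of the departure and $\beta\in[0,1/2]$ that of the bounded null components, of which there are at least two. Suppose that $(Z_k(t),Z_k(t'))$ has a density of order at most $|t-t'|^{-H}$, with $0<H<1$, as for reflected Brownian motion. Then the minimax separation rate is
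$$n^{-1/2}+(nN)^{-s/(2s+1)}+(nN)^{-\beta},\tag{3}$$
up to a factor $(nN)^{o(1)}$ in the last term. The first two terms are the oracle rate. There are three consequences.

- For bounded $N$, where the condition on the paths can be dropped, the oracle property holds if $\beta>s/(2s+1)$ and fails if $\beta<s/(2s+1)$. For $s=2$ the threshold is $2/5$, so the null components may have jumps.
- More visits can replace smoothness. For each $\beta>0$, a sufficiently large polynomial number of visits gives the rate $n^{-1/2}$.
- When the null components are merely bounded and measurable, no finite number of visits gives a vanishing separation rate. Complete curves give the rate $n^{-1/2}$.

For the upper bound we fit the null model on a grid so fine that the fit is barely consistent. Its bias is very small, and its noise is spread over so many directions that the test hardly sees it. The algorithm is an averaged stochastic approximation (Polyak and Juditsky (1992)). Nonparametric versions were studied for prediction by Dieuleveut and Bach (2016), Zhang and Simon (2022) and Chen and Klusowski (2024). Combining undersmoothing with independent fits follows Newey and Robins (2018). Wahl (2014) found $\beta>s/(2s+1)$ sufficient for oracle estimation of one additive component from independent data. Our path condition is that of Castellana and Leadbetter (1986), which is known to give parametric rates for kernel estimators in continuous time (Bosq (1997)).

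The lower bound needs a new construction. As in Robins et al. (2009), we let the design density and the nuisance functions vary together. In problems with a single rough regression function, pairs of unusually close observations give rates beyond the scale of the typical spacing (Shen et al. (2020), Kennedy et al. (2024)). We show that with two rough additive components, no use of close observations improves the exponent $\beta$. The proof adapts the argument of Erdős et al. (1979) for the independence of subgraph densities.

Section 2 describes the hypotheses and the test, and Section 3 states the results. Section 4 concerns the choice of grids, and Section 5 discusses what remains open. Assumptions and proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

Time and all covariates take values in $[0,1]$. Write $\mathbf x=(x_0,\ldots,x_d)=(t,\mathbf z)$, $\mathbf X=(T,\mathbf Z(T))$ and $\mathbf X_{ij}=(T_{ij},\mathbf Z_i(T_{ij}))$. We observe $\mathbf X_{ij}$ and
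$$Y_{ij}=m(\mathbf X_{ij})+\delta_{ij},\qquad 1\le i\le n,\quad 1\le j\le N.\tag{4}$$
The error $\delta_{ij}$ may contain both a subject-specific process and measurement error. Its correlation within a subject is unrestricted. The value $N=\infty$ denotes complete curves. In that case $T$ is uniform and $N^{-1}\sum_j$ means $\int_0^1dt$.

We treat two null hypotheses together. Put $\mathcal I=\{1,\ldots,d\}$ for model (2), and $\mathcal I=\{0,\ldots,d\}$ when the null model also allows a time trend. Model (1) can be written as
$$m(\mathbf x)=\sum_{k\in\mathcal I}\nu_k(x_k)+\sum_{k=1}^dg_k(t,z_k),\tag{5}$$
where $\int g_k(t,z)\,dt=0$ and $\int g_k(t,z)\,dz=0$. The second constraint is dropped for $k=1$ when $0\notin\mathcal I$. We center by Lebesgue measure because centering by the law of $Z_k(t)$ would make even a time-invariant component depend on $t$.

Let $\|\cdot\|$ denote the Lebesgue $L^2$ norm, with squared norms added over the entries of a tuple. The distance from $m$ to the null model is
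$$\Delta=\|g\|=\Big(\sum_{k=1}^d\|g_k\|^2\Big)^{1/2},$$
and the null hypothesis is $\Delta=0$. Fix $\alpha\in(0,1)$. For a class $\mathcal P$ of distributions, the *minimax separation* $\rho^*(\mathcal P)$ is the infimum of those $\rho$ for which some test satisfies
$$\sup_{P\in\mathcal P:\,\Delta=0}P(\text{reject})+\sup_{P\in\mathcal P:\,\Delta\ge\rho}P(\text{accept})\le\alpha .$$

The covariate paths enter through a function $b$ with values in $[1,\infty]$ such that $(Z_k(t),Z_k(t'))$ has a density bounded by $b(|t-t'|)$. The value $\infty$ imposes no restriction. Define
$$\kappa(x)=\int_0^1\min\{x,b(u)\}\,du,\qquad 1\le x\le\infty .\tag{6}$$
Three cases are of interest.

- If $b(u)=Bu^{-H}$ with $0<H<1$, then $\kappa$ is bounded. An example is fractional Brownian motion with a uniform starting point, folded into $[0,1]$.
- If a covariate and its difference quotient have a bounded joint density, then $b(u)=B/u$ and $\kappa$ grows logarithmically.
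- If $b\equiv\infty$, then $\kappa(x)=x$. This case includes baseline covariates such as age at entry.

### 2.2 One-pass Backfitting

#### 2.2.1 Objective function

Let $\mathcal S_K$ be the step functions on $K$ equal bins of $[0,1]$, and let $\mathcal S_\infty=L^2[0,1]$. Put $\mathcal H=\mathcal S_K^{\mathcal I}$, and write $\theta_+(\mathbf x)=\sum_{k\in\mathcal I}\theta_k(x_k)$ for $\theta\in\mathcal H$. Let $\mathcal H^0$ consist of the tuples whose entries all have the same integral. The target of the algorithm is
$$\theta^*=\operatorname*{argmin}_{\theta\in\mathcal H^0}E[m(\mathbf X)-\theta_+(\mathbf X)]^2 .$$
We require only that
$$\Lambda:=K/N+\kappa(K)\le n/\log^3n,\tag{7}$$
where $K/N=0$ if $N=\infty$. When $\kappa$ is bounded, $K$ may thus be almost as large as the total number of observations, and it may be infinite for complete curves.

#### 2.2.2 Algorithm

Let $n_0=\lfloor n/4\rfloor$ and $\eta=(\log n)^2/n$. Choose an integer $J\ge1$ and divide $[0,1]^2$ into $J^2$ equal square cells.

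- *Step 1*: Start from $\theta^{[0]}=0$. For $i=1,\ldots,2n_0$, compute the residuals $r_{ij}=Y_{ij}-\theta_+^{[i-1]}(\mathbf X_{ij})$ and their histograms
$$G_{ik}(x)=\frac KN\sum_{j=1}^Nr_{ij}\,1\{X_{ijk}\text{ is in the bin of }x\},\qquad k\in\mathcal I .$$
Then update all components by
$$\theta^{[i]}=\theta^{[i-1]}+\eta\,G_i.\tag{8}$$

- *Step 2*: From the same residuals form
$$R_{ik}(t,z)=\frac{J^2}N\sum_{j=1}^Nr_{ij}\,1\{(T_{ij},X_{ijk})\text{ is in the cell of }(t,z)\},\qquad 1\le k\le d,$$
and set $S=n_0^{-1}\sum_{i=n_0+1}^{2n_0}R_i$.

- *Step 3*: Repeat Steps 1 and 2 on the next $2n_0$ subjects to obtain an independent copy $S'$. The test statistic is
$$D=\langle S,S'\rangle=\sum_{k=1}^d\iint S_kS_k'\,dt\,dz.$$

For $K=\infty$, $G_{ik}$ is the density of the signed occupation measure $E\mapsto\int r_i(t)1\{X_{ik}(t)\in E\}\,dt$. Lemma 1 shows that this density exists. The null model is then fitted with no smoothing at all.

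Each subject is used once, so its residuals are computed from a fit independent of it. The expected iterates therefore follow the population recursion exactly, however rough the design density is.

## 3 Asymptotic Properties

Theorems 1 and 2 describe the algorithm and the test. Theorem 3 gives lower bounds for an oracle, and Theorems 4 and 5 give the minimax rates. Assumptions (A1)–(A4) are listed in the Appendix. They involve a bound $B$ and the smoothness indices $s\ge1/2$ and $\beta\in[0,1/2]$.

Throughout, $c$ and $C$ are positive constants depending only on $B,d,s,\beta,\alpha$ and, where it appears, $H$. All statements hold for $n$ larger than such a constant, uniformly in $N$. We write
$$M=nN,\qquad \gamma=\frac{s}{2s+1},$$
and interpret $K^{-\beta}$ as zero when $K=\infty$, even if $\beta=0$.

**Theorem 1.** *Suppose that (A1)–(A4) and (7) hold. For $i\le 2n_0$, all $k\in\mathcal I$ and almost all $x$,*
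$$\|E\theta^{[i]}-\theta^*\|_\infty\le Ce^{-c\eta i},\qquad \operatorname{Var}\theta_k^{[i]}(x)\le C\eta\Lambda .$$
*The average $\bar\theta=n_0^{-1}\sum_{i=n_0+1}^{2n_0}\theta^{[i-1]}$ satisfies $E\|\bar\theta-\theta^*\|^2\le C\Lambda/n$. Under the null hypothesis,*
$$E\|\bar\theta_+-m\|^2\le C(K^{-2\beta}+\Lambda/n).$$

In particular, take complete curves, an integrable $b$ and $K=\infty$. A time-invariant additive model with arbitrary bounded measurable components is then estimated in $L^2$ at the rate $n^{-1/2}$.

To state the result for the test, define
$$\tau^2=K^{-2\beta}+\frac J{nN}+\frac{\min\{J,\kappa(J\vee K)\}^{1/2}}n.\tag{9}$$

**Theorem 2.** *Suppose that (A1)–(A4) and (7) hold. For $A\ge1$, reject when $D>A\tau^2$. If $\Delta=0$, the probability of rejection is at most $C/A^2$. If*
$$\Delta\ge C\big(\sqrt A\,\tau+J^{-s}\big),$$
*the probability of acceptance is at most $C/A$.*

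The variance term $K/(nN)$ of the fitted null model does not appear in (9). This is what allows $K$ to be so large.

The next bounds hold for each covariate law separately, even if that law is known.

**Theorem 3.** *Fix any law of the covariates and visit times that satisfies (A1). Let $\mathcal O$ be the class of distributions with this design that satisfy (A2) and (A3) and have all $\nu_k=0$. For $1\le N\le\infty$,*
$$\rho^*(\mathcal O)\ge c\,(n^{-1/2}+M^{-\gamma}).$$
*If $Z_1$ is constant in time, then also $\rho^*(\mathcal O)\ge c\,n^{-2s/(4s+1)}$.*

Our main result concerns the class $\mathcal P_H$ of all distributions satisfying (A1)–(A4) with $b(u)=Bu^{-H}$.

**Theorem 4.** *Let $0<H<1$.*

*(i) Let $N<\infty$ and $|\mathcal I|\ge2$. For every $\varepsilon>0$ there is $c_\varepsilon>0$, independent of $n$ and $N$, such that*
$$c_\varepsilon\big\{n^{-1/2}+M^{-\gamma}+M^{-\beta(1+\varepsilon)}\big\}\le\rho^*(\mathcal P_H)\le C\Big\{n^{-1/2}+M^{-\gamma}+\Big(\frac{\log^3n}M\Big)^{\beta}\Big\}.$$
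*The upper bound also holds when $|\mathcal I|=1$.*

*(ii) Let $N=\infty$. Then $cn^{-1/2}\le\rho^*(\mathcal P_H)\le Cn^{-1/2}$ for every $\beta\in[0,1/2]$, including $\beta=0$.*

The condition $|\mathcal I|\ge2$ excludes only the null model with one covariate and no time trend. Under this condition, if $N\asymp n^a$ with $0\le a<\infty$, then
$$\rho^*(\mathcal P_H)=n^{-\min\{1/2,\ (1+a)\gamma,\ (1+a)\beta\}+o(1)} .$$
The critical smoothness for the oracle property is therefore
$$\beta^*(a)=\min\Big\{\frac s{2s+1},\ \frac1{2(1+a)}\Big\}.$$
Above $\beta^*(a)$, the oracle rate is attained up to a constant. Below it, every test loses a power of $n$. For $\beta=0$, the separation stays bounded away from zero for all finite $N$, in contrast with part (ii).

The last theorem makes no assumption on the paths. Let $\mathcal P_{\rm all}$ be the class defined by (A1)–(A3).

**Theorem 5.** *For $1\le N\le\infty$,*
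$$c\big\{n^{-2s/(4s+1)}+M^{-\gamma}\big\}\le\rho^*(\mathcal P_{\rm all})\le C\Big\{n^{-2s/(4s+1)}+M^{-\gamma}+\Big(\frac{\log^3n}n\Big)^\beta\Big\}.$$
*The two sides have the same order if $\beta>2s/(4s+1)$. If $N$ is bounded and $|\mathcal I|\ge2$, then $\rho^*(\mathcal P_{\rm all})=n^{-\min\{\gamma,\beta\}+o(1)}$.*

The twice differentiable components of Zhang et al. (2013) satisfy (A3) with $s=2$ and $\beta=1/2$. For these values the rate is $(nN)^{-2/5}+n^{-1/2}$ over $\mathcal P_H$, and $(nN)^{-2/5}+n^{-4/9}$ when baseline covariates are allowed. For sparse data both are faster than the rate $(nN)^{-1/3}$ at which the surfaces can be estimated.

## 4 Bandwidth Choice

The bin widths $1/K$ and $1/J$ act as bandwidths. For $\mathcal P_H$ take
$$K=\Big\lfloor\frac{nN}{2\log^3n}\Big\rfloor,\qquad J=\big\lceil\min\{M^{1/(2s+1)},n^{1/(2s)}\}\big\rceil,\tag{10}$$
with $K=\infty$ for complete curves. For $\mathcal P_{\rm all}$ take
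$$K=\Big\lfloor\frac{n}{2\log^3n}\Big\rfloor,\qquad J=\big\lceil\min\{M^{1/(2s+1)},n^{2/(4s+1)}\}\big\rceil.\tag{11}$$
Neither choice of $K$ depends on $\beta$ or $s$. The index $\beta$ enters only through the critical value.

For differentiable paths with $b(u)=B/u$ and $\beta>0$, use (10) with $K$ capped at $\lceil n^{1/(2\beta)}\rceil$. Then $\kappa(J\vee K)\le C\log n$. The upper bound in Theorem 4(i) therefore holds with $n^{-1/2}$ replaced by $n^{-1/2}(\log n)^{1/4}$.

If $s$ is unknown, apply the test for each dyadic $J\le 2n$, with $A=A_0\sqrt{\log n}$, and reject if any of these tests rejects. By Theorem 2 and a union bound, the level is at most $C/A_0^2$. The values of $J$ in (10) and (11) are at most $n$, so the upper bounds grow by at most a factor of order $(\log n)^{1/4}$.

## 5 Discussion and Conclusion

The three terms in (3) have different sources. The first comes from variation between subjects, and the second from searching for an unknown surface. The third is the scale at which the null model can interpolate a time-varying effect between neighboring observations. When the covariates move as in $\mathcal P_H$, this scale is set by the total number of visits, and it vanishes for complete curves.

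The upper bounds also hold for i.i.d. numbers of visits $N_i$ that are independent of everything else, with $1/N=E(1/N_i)$. The number of visits enters their proofs only through (13) below.

Some questions remain. The third term of (3) is determined in exponent only. Its least favorable distributions have rough design densities, binary responses and, for $N>1$, rapidly varying covariates, so narrower classes may allow faster rates. Theorem 5 can leave a gap when $N$ grows and $\beta\le 2s/(4s+1)$. Finally, the constant $A$ needed for a given level depends on the class constants. Letting $A$ diverge slowly removes this dependence at an arbitrarily small cost in rate. We have not derived a limiting null distribution or studied the test numerically.

## 6 Appendix

### 6.1 Assumptions and Basic Lemmas

Fix $B\ge8$, $s\ge1/2$ and $0\le\beta\le1/2$. All processes are jointly measurable.

(A1) The subjects are i.i.d. The times $T_{ij}$ are i.i.d. copies of $T$, independent of $\mathbf Z_i$. The vector $\mathbf X$ has a density $p$ with $1/B\le p\le B$ on $[0,1]^{d+1}$.

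(A2) $E(\delta_{ij}\mid\mathbf X_{ij})=0$ and $E(\delta_{ij}^2\mid\mathcal X_i)\le B$, where $\mathcal X_i$ consists of the covariate paths and visit times of subject $i$. For complete curves the same holds at each $t$.

(A3) The function $m$ has the form (5). Each $g_k$ has Hölder norm of order $s$ at most $B$, where for integer $s$ this refers to Lipschitz derivatives of order $s-1$. Each $\nu_k$ satisfies $|\nu_k|\le B$ and
$$\int_0^{1-u}[\nu_k(x+u)-\nu_k(x)]^2dx\le4B^2u^{2\beta},\qquad0<u<1.$$

(A4) For $1\le k\le d$ and $t\ne t'$ with $b(|t-t'|)<\infty$, the pair $(Z_k(t),Z_k(t'))$ has a density bounded by $b(|t-t'|)$.

For $\beta=0$, (A3) requires only that $\nu_k$ be bounded and measurable. For tuples, $\|\cdot\|_1$ is the sum of the $L^1$ norms and $\|\cdot\|_\infty$ the largest $L^\infty$ norm. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, which is monotone on positive operators.

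We use the following observation. If a random $h\in\mathcal S_K$ satisfies
$$E\langle h,f\rangle^2\le v\|f\|_1^2\ \text{ for all }f\in\mathcal S_K,\quad\text{then}\quad Eh(x)^2\le v\ \text{ a.e.}\tag{12}$$
For finite $K$, take $f$ to be $K$ times the indicator of a bin. For $K=\infty$, use dyadic averages and Fatou's lemma.

**Lemma 1.** *Assume (A1), (A4) and $\Lambda<\infty$. Let $G$ and $R$ be formed as in Section 2.2.2 from one subject and any variables $r_j$ with $E(r_j^2\mid\mathcal X)\le\sigma^2$. Then $G$ is a well-defined element of $\mathcal H^0$, and:*

*(a) $E\langle G,f\rangle^2\le C\sigma^2\min\{\|f\|^2,\Lambda\|f\|_1^2\}$ for $f\in\mathcal H$, and $E\|G\|^2\le C\sigma^2\Lambda$.*

*(b) $E(G\otimes G)\preceq\Sigma_1+\Sigma_2$, where $\|\Sigma_1\|_{op}\le C\sigma^2/N$ and $\|\Sigma_2\|_{HS}\le C\sigma^2\kappa(K)^{1/2}$.*

*(c) $\|E(R\otimes R)\|_{HS}\le C\sigma^2\{J/N+\kappa(J)^{1/2}\}$.*

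*Proof.* By the Cauchy–Schwarz inequality, a second moment operator is at most $d+1$ times its block diagonal part. It is therefore enough to treat one $k$ at a time.

Let $\mathbf X$ and $\mathbf X'$ be two visits of the same subject. For functions $f$ and $f'$, split $N^{-2}\sum_{j,j'}E[r_jr_{j'}f(\mathbf X_j)f'(\mathbf X_{j'})]$ into the terms with $j=j'$ and those with $j\ne j'$. Since $E(|r_jr_{j'}|\mid\mathcal X)\le\sigma^2$, the two parts are bounded in absolute value by
$$\sigma^2N^{-1}E|f(\mathbf X)f'(\mathbf X)|\qquad\text{and}\qquad\sigma^2E|f(\mathbf X)f'(\mathbf X')|.\tag{13}$$

Let $K<\infty$. For $k\ge1$ and almost every $t$, the density of $Z_k(t)$ is at most $B^2$. Hence, for bins $I$ and $I'$,
$$P\{Z_k(t)\in I,\ Z_k(t')\in I'\}\le K^{-2}\min\{B^2K,b(|t-t'|)\}.\tag{14}$$
Integration gives $\pi_{II'}:=P(X_k\in I,X_k'\in I')\le C\kappa(K)K^{-2}$. This also holds for $k=0$, because the visit times are independent.

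Take $f=f'\in\mathcal S_K$. The first bound in (13) is at most $C\sigma^2\|f\|^2/N$, and $\|f\|^2\le K\|f\|_1^2$. The second is at most $C\sigma^2\min\{\|f\|^2,\kappa(K)\|f\|_1^2\}$. Together with (12), this proves (a).

In the orthonormal basis $\sqrt K1_I$, the terms with $j=j'$ form a diagonal matrix with entries at most $C\sigma^2/N$. The other terms form a matrix whose squared Hilbert–Schmidt norm is at most
$$\sigma^4K^2\sum_{I,I'}\pi_{II'}^2\le\sigma^4K^2\max_{I,I'}\pi_{II'}\le C\sigma^4\kappa(K).$$
This proves (b).

For (c), use $J$ times the indicators of the cells as a basis. The diagonal part has Hilbert–Schmidt norm at most $C\sigma^2J/N$. Now fix two time bins $I$ and $I'$. By (14) with $J$ in place of $K$, each pair of cells above them has probability at most
$$CJ^{-2}\iint_{I\times I'}\min\{J,b(|t-t'|)\}\,dt\,dt'.$$
These probabilities sum to at most $B^2J^{-2}$. Summing over $I$ and $I'$, the squared probabilities of all pairs of cells total at most $CJ^{-4}\kappa(J)$. Multiplication by $\sigma^4J^4$ gives (c).

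Finally, let $K=\infty$, so that $N=\infty$. The histograms on dyadic grids are orthogonal projections of one another. Their norms increase, and by (a) their expected squared norms are at most $C\sigma^2\kappa(\infty)$. They therefore converge in $L^2[0,1]$, almost surely and in mean square. The limit has the same integral as the signed occupation measure over each dyadic interval, so it is the density of that measure. The bounds pass to the limit. In all cases $\int G_k=N^{-1}\sum_jr_j$ for every $k$, so $G\in\mathcal H^0$. □

Let $P_K$ and $P_J$ denote averaging over bins and over cells, respectively.

**Lemma 2.** *Under (A3), $\|\nu-P_K\nu\|\le CK^{-\beta}$. For every $\varepsilon>0$, $\|g-P_Jg\|\le\varepsilon\Delta+C_\varepsilon J^{-s}$.*

*Proof.* For finite $K$, the first claim follows from
$$\|\nu_k-P_K\nu_k\|^2\le K\int_0^{1/K}\!\!\int_0^{1-u}[\nu_k(x+u)-\nu_k(x)]^2\,dx\,du.$$

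For the second, fix a large integer $\ell$. If $J<\ell$, the claim holds by enlarging the constant. Otherwise, group the cells into rectangles with between $\ell$ and $2\ell$ cells on each side. Let $\tilde g_k$ equal a Taylor polynomial of $g_k$ of degree $\lceil s\rceil-1$ on each rectangle. Then $\|g_k-\tilde g_k\|\le C(\ell/J)^s$. The Poincaré inequality on cells, followed by equivalence of norms for polynomials on rectangles, gives
$$\|\tilde g_k-P_J\tilde g_k\|\le CJ^{-1}\|\nabla\tilde g_k\|\le C\ell^{-1}\|\tilde g_k\|,$$
with the gradient taken inside each rectangle. Choose $\ell\ge C/\varepsilon$ and apply the triangle inequality. □

The next lemma is the key to the lower bound. It says that, after a change of design density, a random additive function can imitate an arbitrary added signal on every small tree. For an edge $e=uv$ of a bipartite graph, $u$ denotes the left endpoint.

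**Lemma 3.** *For each integer $q\ge1$ there is a constant $C_q$ with the following property. Let $g^0:[0,1]^{d+1}\to[-1,1]$ be measurable. There are a probability space $\Omega$ and measurable functions*
$$a:\Omega\to[-C_q,C_q],\qquad W^0,W^1:[0,1]^{d+1}\times\Omega^2\to[1,2]$$
*for which*
$$E\Big[\prod_{e=uv\in F}W^h(\mathbf x_e,\omega_u,\omega_v)\prod_{e=uv\in F'}\{a(\omega_u)+a(\omega_v)+h\,g^0(\mathbf x_e)\}\Big]\tag{15}$$
*has the same value for $h=0$ and $h=1$. Here $F$ is any finite bipartite forest whose trees have at most $q$ edges, $F'$ is any subset of its edges, the points $\mathbf x_e$ are arbitrary, and the labels $\omega_v$ are i.i.d. in $\Omega$.*

*Proof.* The expectation factors over the trees of $F$, so we may assume that $F$ is a tree. In the first three steps we replace $\mathbf x_e$ and $g^0(\mathbf x_e)$ by a sign $\epsilon_e\in\{-1,1\}$. For any $\delta\in(0,1]$ we construct a solution with
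$$1\le W^h\le1+2\delta,\qquad |a|\le C\delta^{-q}.\tag{16}$$
Constants in this proof depend only on $q$.

*Step 1: tree densities can be varied freely.* Let $\mathbb A=\{0,\ldots,q\}$. A *decorated tree* is a bipartite tree with specified sides, a sign on each edge and a value in $\mathbb A$ at each vertex. Homomorphisms must preserve sides, signs and values. Let $\mathcal F$ contain one decorated tree from each isomorphism class with between $1$ and $q$ edges. Let $\mathcal V$ be the vertex set of their disjoint union.

A label is a uniform element $\omega=(\xi,\iota)$ of $\mathbb A\times\mathcal V$. For a kernel $U(\epsilon,\omega,\omega')$ and $F\in\mathcal F$, define
$$t_F(U)=E\Big[\prod_{e=uv\in F}U(\epsilon_e,\omega_u,\omega_v)\ \Big|\ \xi_v\text{ equals the value of }v\text{ in }F\text{ for all }v\Big].$$

For $y\in\mathbb R^{\mathcal F}$, define $U_y(\epsilon,(\xi,\iota),(\xi',\iota'))$ as follows. It equals $y_G$ if $\iota$ and $\iota'$ are the left and right endpoints of an edge of $G\in\mathcal F$, the edge has sign $\epsilon$, and the endpoints have values $\xi$ and $\xi'$. It is zero otherwise. Write $e(F)$ for the number of edges. Since $F$ is connected,
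$$t_F(U_y)=|\mathcal V|^{-e(F)-1}\sum_{G\in\mathcal F}\hom(F,G)\,y_G^{e(F)}.$$
At $y=\mathbf 1$, the Jacobian of this map is the matrix $(\hom(F,G))$ with each row multiplied by a positive number.

The image of a tree in a tree is a subtree. Therefore
$$\hom(F,G)=\sum_{E\in\mathcal F}\frac{\operatorname{surj}(F,E)\operatorname{inj}(E,G)}{\operatorname{aut}(E)},$$
where surj counts homomorphisms that are onto both vertices and edges, inj counts injective homomorphisms, and aut counts automorphisms. Order $\mathcal F$ by the number of edges. The matrices surj and inj are then triangular with positive diagonals, so the Jacobian is invertible. By the inverse function theorem, $\{t(U_y):y\in[0,2]^{\mathcal F}\}$ contains a ball around $t(U_{\mathbf 1})$.

*Step 2: kernels close to one.* Expanding the product over edges gives
$$t_F(1+\delta U)=\sum_{F'\subseteq F}\delta^{e(F')}\prod_{E\text{ a tree of }F'}t_E(U)=:\Psi_\delta(t(U))_F,$$
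where $F'$ ranges over sets of edges. The coordinate $\Psi_1(t)_F$ is $t_F$ plus a polynomial in the coordinates of smaller trees. Thus $\Psi_1$ is a bijection of $\mathbb R^{\mathcal F}$ with a polynomial inverse. The map $\Psi_\delta$ first multiplies $t_F$ by $\delta^{e(F)}$ and then applies $\Psi_1$. Hence $\Psi_\delta^{-1}$ is Lipschitz with constant $C\delta^{-q}$ on any fixed bounded set.

Set $W^1=1+\delta U_{\mathbf 1}$. By Step 1, every vector within distance $c\delta^q$ of $t(W^1)$ equals $t(1+\delta U_y)$ for some $y\in[0,2]^{\mathcal F}$.

*Step 3: absorbing the signal.* Write a decorated tree as $(F,\xi)$, where $F$ now carries only sides and signs and $\xi$ lists the vertex values. On a tree, the equations
$$w_u+w_v=\epsilon_e,\qquad e=uv\in F,$$
have a solution. Take the solution of least Euclidean norm, which is preserved by isomorphisms.

Let $\ell_j$, $j\in\mathbb A$, be the Lagrange basis polynomials for the nodes $\mathbb A$. Define
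$$t^\lambda_{F,\xi}=\sum_{\xi'}t_{F,\xi'}(W^1)\prod_v\ell_{\xi_v}(\xi_v'+\lambda w_v).$$
This depends only on the isomorphism class of $(F,\xi)$. It equals $t_{F,\xi}(W^1)$ at $\lambda=0$ and differs from it by at most $C\lambda$ for $0\le\lambda\le1$. Take $\lambda=c'\delta^q$ with $c'$ small. By Step 2 there is $W^0=1+\delta U_y$, with $y\in[0,2]^{\mathcal F}$, such that $t(W^0)=t^\lambda$.

Lagrange interpolation is exact for every polynomial $Q$ of degree at most $q$ in each variable. Hence
$$\sum_\xi t_{F,\xi}(W^0)\,Q(\xi)=\sum_{\xi}t_{F,\xi}(W^1)\,Q(\xi+\lambda w).$$
Choose $Q(\xi)=\prod_{uv\in F'}\{(\xi_u+\xi_v)/\lambda\}$ and $a(\omega)=\xi/\lambda$. This gives the equality in (15) for signs, together with (16).

*Step 4: general signals.* Write $g^0(\mathbf x)=\sum_{j\ge1}2^{-j}\epsilon_j(\mathbf x)$ with measurable signs $\epsilon_j$. Let $(a_j,W_j^0,W_j^1)$ be the construction above for $\delta_j=1/(5j^2)$. On the product of the label spaces, set
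$$a(\omega)=\sum_j2^{-j}a_j(\omega^j),\qquad W^h(\mathbf x,\omega,\omega')=\prod_jW_j^h(\epsilon_j(\mathbf x),\omega^j,\omega'^j).$$
By (16), $|a|\le C\sum_j2^{-j}j^{2q}<\infty$ and $1\le W^h\le\exp(\pi^2/15)<2$.

Expand the second product in (15) by choosing an index $j$ for each edge of $F'$. The resulting series converges absolutely. The expectation of each term factors over $j$, by independence and bounded convergence. By Step 3, each factor is the same for $h=0$ and $h=1$. □

### 6.2 Proof of Theorem 1

Define an operator $L$ on $\mathcal H$ and an element $y\in\mathcal H^0$ by
$$\langle L\theta,f\rangle=E[\theta_+(\mathbf X)f_+(\mathbf X)],\qquad\langle y,f\rangle=E[m(\mathbf X)f_+(\mathbf X)].$$
Then $L$ maps into $\mathcal H^0$ and $\|y\|_\infty\le C$. For $\theta\in\mathcal H^0$ we have $\|\theta\|^2\le\|\theta_+\|^2\le(d+1)\|\theta\|^2$. The spectrum of $L$ on $\mathcal H^0$ thus lies in $[1/B,(d+1)B]$, and $L\theta^*=y$. For large $n$, the operator $\Gamma=I-\eta L$ has norm at most $1-\eta/B$ on $\mathcal H^0$.

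We pass to the uniform norm by the device of Mammen et al. (1999). The $k$th entry of $Lf$ is $f_k$ times the bin average of the density of $X_k$, plus a term bounded uniformly by $C\|f\|$. For $f\in\mathcal H^0$ it follows that
$$\|\Gamma^{l+1}f\|_\infty\le(1-\eta/B)\|\Gamma^lf\|_\infty+C\eta(1-\eta/B)^l\|f\|.$$
Iteration gives $\|\Gamma^lf\|_\infty\le Ce^{-c\eta l}\|f\|_\infty$.

The orthogonal projection $\Pi$ onto $\mathcal H^0$ only adds constants to the entries, and it is bounded in the uniform norm. Since $\Gamma^l\Pi$ is self-adjoint, duality gives
$$\|\Gamma^l\Pi\|_{\infty\to\infty}+\|\Gamma^l\Pi\|_{1\to1}\le Ce^{-c\eta l}.\tag{17}$$
In particular, $\theta^*=\eta\sum_{l\ge0}\Gamma^ly$ satisfies $\|\theta^*\|_\infty\le C$.

By (A2), the conditional mean of $G_i$ given the earlier subjects is $y-L\theta^{[i-1]}$. Let $\tilde G_i$ be $G_i$ minus this mean. Then (8) gives
$$\theta^{[i]}-\theta^*=-\Gamma^i\theta^*+\eta\sum_{l=1}^i\Gamma^{i-l}\tilde G_l.\tag{18}$$

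Let $v_i=\max_k\operatorname{ess\,sup}_xE\theta_k^{[i]}(x)^2$. Subject $i$ is independent of $\theta^{[i-1]}$, so $E(r_{ij}^2\mid\mathcal X_i)\le C(1+v_{i-1})$. The $\tilde G_l$ are martingale differences. Lemma 1(a) and (17) therefore give, inductively in $i$,
$$\operatorname{Var}\langle\theta^{[i]},f\rangle\le C\eta^2\Lambda\sum_{l=1}^i(1+v_{l-1})e^{-2c\eta(i-l)}\|f\|_1^2\le C\eta\Lambda\big(1+\max_{l<i}v_l\big)\|f\|_1^2.$$
By (12), $v_i\le C+C\eta\Lambda(1+\max_{l<i}v_l)$. Since $\eta\Lambda\le1/\log n$, we obtain $v_i\le C$ for large $n$. This proves the variance bound and shows that Lemma 1 applies to every subject with $\sigma^2=C$. The bias bound follows from (17) and (18).

Averaging (18) gives
$$\|E\bar\theta-\theta^*\|\le Ce^{-c\eta n_0}\le C/n,\qquad\bar\theta-E\bar\theta=\frac1{n_0}\sum_{l<2n_0}\Xi_l\tilde G_l.\tag{19}$$
Here each $\Xi_l$ is a sum of distinct terms of the series $\eta\sum_j\Gamma^j\Pi$, so $\|\Xi_l\|_{op}\le B$. Orthogonality and Lemma 1(a) give $E\|\bar\theta-\theta^*\|^2\le C\Lambda/n$. Under the null hypothesis, (A1), Lemma 2 and the definition of $\theta^*$ give $\|\theta_+^*-m\|\le CK^{-\beta}$. □

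### 6.3 Proof of Theorem 2

Let $\mathcal G$ be the space of $d$-tuples of functions that are constant on cells, and write $u_+(\mathbf x)=\sum_ku_k(t,z_k)$. Put $e=m-\theta_+^*$. Define $\psi\in\mathcal G$ and $\Phi:\mathcal H\to\mathcal G$ by
$$\langle\psi,u\rangle=E[e(\mathbf X)u_+(\mathbf X)],\qquad\langle\Phi\theta,u\rangle=E[\theta_+(\mathbf X)u_+(\mathbf X)].$$
By (A1), $\|\Phi\|_{op}\le C$. Let $\tilde R_i$ be $R_i$ minus its conditional mean given the earlier subjects. Then
$$S=\psi-\Phi(\bar\theta-\theta^*)+\frac1{n_0}\sum_{i=n_0+1}^{2n_0}\tilde R_i.\tag{20}$$
By (19), $\|ES-\psi\|\le C/n\le C\tau$.

*The mean.* If $\Delta=0$, then $\|\psi\|\le C\|e\|\le CK^{-\beta}$, so $\|ES\|\le C\tau$.

In general, $e$ is orthogonal in $L^2(p)$ to $f_+$ for all $f\in\mathcal H$. Hence
$$Ee(\mathbf X)^2=\langle\psi,P_Jg\rangle+E\big[e(\mathbf X)\{(g-P_Jg)_++(\nu-P_K\nu)_+\}(\mathbf X)\big].$$
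We have $\|P_Jg\|\le\Delta\le\|e\|$ and $\|e\|^2\le B\,Ee(\mathbf X)^2$. It follows that
$$\Delta\le C\big(\|\psi\|+\|g-P_Jg\|+K^{-\beta}\big).$$
Apply Lemma 2 with a small $\varepsilon$ and move $C\varepsilon\Delta$ to the left. This gives
$$\Delta\le C\big(\|ES\|+\tau+J^{-s}\big).\tag{21}$$

*The covariance.* We first show that $\|\Phi\|_{HS}^2\le CJ$. Take a basis element $u$ whose only nonzero entry is $u_k=J1_I(t)1_{I'}(z_k)$. The $l$th entry of $\Phi^*u$ is the bin average of $\int u_+p\,d\mathbf x_{-l}$. This integral is at most $B1_I$ for $l=0$, at most $B1_{I'}$ for $l=k$, and at most $B/J$ otherwise. Thus $\|\Phi^*u\|^2\le C/J$, and there are $dJ^2$ basis elements.

By (19),
$$\operatorname{Cov}(\Phi\bar\theta)\preceq n_0^{-2}\sum_l\Phi\,\Xi_l\,E(G_l\otimes G_l)\,\Xi_l\,\Phi^*.$$
By Lemma 1(a), $E(G_l\otimes G_l)$ has bounded operator norm, so each summand has Hilbert–Schmidt norm at most $C\sqrt J$. By Lemma 1(b), this norm is also at most $C\{\sqrt J/N+\kappa(K)^{1/2}\}$.

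Lemma 1(c) controls the last term of (20). The covariance of a sum of two terms is at most twice the sum of their covariances, and $\kappa(J)\le J$. Therefore $\Sigma=\operatorname{Cov}(S)$ satisfies
$$\|\Sigma\|_{HS}\le\frac Cn\Big[\frac JN+\min\{J,\kappa(J\vee K)\}^{1/2}\Big]\le C\tau^2.$$

*The errors.* Since $S$ and $S'$ are i.i.d., $ED=\|ES\|^2$ and
$$\operatorname{Var}D=\|\Sigma\|_{HS}^2+2\langle ES,\Sigma\,ES\rangle\le C\tau^4+C\tau^2\|ES\|^2.$$
If $\Delta=0$, then $ED^2\le C\tau^4$, and Markov's inequality gives the first claim. If $\Delta\ge C(\sqrt A\tau+J^{-s})$ with $C$ large, then (21) gives $ED\ge2A\tau^2$. Chebyshev's inequality then gives $P(D\le A\tau^2)\le4\operatorname{Var}D/(ED)^2\le C/A$. □

### 6.4 Proof of Theorem 3

We use the mixture method; see Ingster and Suslina (2003). Suppose that a mixture of null distributions and a mixture of alternatives with $\Delta\ge\rho$ are at total variation distance less than $1-\alpha$. Then $\rho^*\ge\rho$.

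Fix a nonzero smooth $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Put $g^0(\mathbf x)=\varphi(t)\varphi(z_1)$. In all three constructions $g_k=0$ for $k\ge2$, and the null distribution has $m=0$.

*The term $n^{-1/2}$.* Take $m=\rho g^0$ and $\delta_{ij}=\zeta_ig^0(\mathbf X_{ij})$, with independent standard normal $\zeta_i$. The data are a function of the design and the variables $\rho+\zeta_i$. The total variation distance from the null is thus at most $\rho\sqrt n$. Take $\rho=cn^{-1/2}$.

*The term $M^{-\gamma}$.* We may assume that $M^{-\gamma}\ge n^{-1/2}$. Put $J=\lceil M^{1/(2s+1)}\rceil$. Since $s\ge1/2$, we have $J\le2n$ and $J^2\le4M$. Let the $\delta_{ij}$ be independent standard normal variables, and let
$$g_1(t,z)=\rho\sum_{l,l'=0}^{J-1}\epsilon_{ll'}\,\varphi(Jt-l)\varphi(Jz-l'),\qquad\rho=cJ^{-s},$$
with independent uniform signs. For small $c$, (A3) holds, and $\Delta=\rho\|\varphi\|^2$.

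Let $n_{ll'}$ be the number of observations in cell $(l,l')$. Given the design, the second moment of the likelihood ratio of the mixture is at most
$$\prod_{l,l'}\cosh(\rho^2n_{ll'})\le\exp\Big(\frac{\rho^4}2\sum_{l,l'}n_{ll'}^2\Big).$$
Total variation never exceeds one, so the conditional distance is at most $C\rho^2(\sum n_{ll'}^2)^{1/2}$. Count separately the pairs of identical visits, of distinct visits of one subject, and of visits of different subjects. This gives
$$E\sum_{l,l'}n_{ll'}^2\le M+BnN^2/J+BM^2/J^2\le CM^2/J^2.$$
The unconditional distance is thus at most $C\rho^2M/J\le Cc^2$, which is small for small $c$.

*A baseline covariate.* Put $J=\lceil n^{2/(4s+1)}\rceil$ and $\rho=cJ^{-s}$. Take $g_1=\rho\,\varphi(t)\sum_l\epsilon_l\varphi(Jz-l)$ and $\delta_{ij}=\zeta_i\varphi(T_{ij})$. The data are a function of the design and the $n$ variables $\rho\sum_l\epsilon_l\varphi(JZ_{i1}-l)+\zeta_i$. The preceding calculation, now with counts of subjects in bins, bounds the distance by $C\rho^2(n+n^2/J)^{1/2}\le Cc^2$. □

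### 6.5 Proof of Theorem 4

*Upper bounds.* Here $\kappa(\infty)\le B/(1-H)$, so (10) satisfies (7) for large $n$. Moreover, $J^{-s}\le M^{-\gamma}+n^{-1/2}$ and $J/M\le2M^{-2\gamma}$. Apply Theorem 2 with a large constant $A$.

*Covariate processes with a prescribed density.* Let $p=W/\int W$, where $W:[0,1]^{d+1}\to[1,2]$ is measurable. Then $1/2\le p\le2$ and $p(\mathbf z\mid t)\le2$. Choose a jointly measurable map $\chi(t,\cdot)$ that sends the uniform law on $[0,1]$ to $p(\cdot\mid t)$. For $Q\ge1$ define
$$\mathbf Z(t)=\chi(t,V(t)),\qquad V(t)=V_0+Q\,\mathsf B_H(t)\pmod 1,$$
where $V_0$ is uniform and $\mathsf B_H$ is an independent fractional Brownian motion of index $H$. Draw the visit times from the time marginal of $p$. Then $\mathbf X$ has density $p$.

A wrapped normal density with standard deviation $\sigma$ is at most $1+1/\sigma$. Thus $(V(t),V(t'))$ has density at most $2|t-t'|^{-H}$, and $(Z_k(t),Z_k(t'))$ has density at most $8|t-t'|^{-H}$. So (A1) and (A4) hold for every $Q$. Theorem 3, applied with $W\equiv1$, now gives the lower bound in (ii) and the first two terms of the lower bound in (i).

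Let $N<\infty$. At distinct positive times, $(\mathsf B_H(t_j))_{j\le N}$ has a nonsingular covariance matrix. The Fourier series of the wrapped normal density then shows that $(V(t_j))_{j\le N}$ tends in total variation to the uniform law as $Q\to\infty$. The joint density of a subject's visit times is at most $2^N$. By dominated convergence, the observed design tends in total variation to $M$ independent draws from $p$, uniformly in $W$. Since $Q$ may depend on $n$ and $N$, it suffices to prove the remaining bound for $M$ independent observations.

*The two priors.* Choose an integer $q\ge1/\varepsilon$ and apply Lemma 3 to $g^0(\mathbf x)=\varphi(t)\varphi(z_1)$. Take two different indices $k,k'\in\mathcal I$, and divide both coordinates into
$$K=\lceil C'M^{1+1/q}\rceil$$
equal bins, where $C'$ will depend on $q$ and $\alpha$. Regard the bins of $x_k$ as left vertices and those of $x_{k'}$ as right vertices. A point $\mathbf x$ then determines an edge $uv$.

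Give all vertices independent labels from $\Omega$. For $h\in\{0,1\}$ set
$$p^h(\mathbf x)\propto W^h(\mathbf x,\omega_u,\omega_v),\qquad m^h(\mathbf x)=\rho\{a(\omega_u)+a(\omega_v)+h\,g^0(\mathbf x)\},\qquad\rho=c_qK^{-\beta}.$$
Given the design, let the responses be independent, with values in $\{-1,1\}$ and means $m^h(\mathbf X_{ij})$.

A step function $\nu$ on $K$ bins with $|\nu|\le\rho C_q$ satisfies
$$\int_0^{1-u}[\nu(x+u)-\nu(x)]^2dx\le4\rho^2C_q^2\min\{1,Ku\}\le4c_q^2C_q^2u^{2\beta},$$
because $2\beta\le1$. For small $c_q$ we therefore have $|m^h|\le1$, and (A2) and (A3) hold. The prior with $h=0$ has $\Delta=0$. The prior with $h=1$ has $\Delta=\rho\|\varphi\|^2$.

*A more informative experiment.* We generate the sample by rejection, which removes the normalizing constant of $p^h$. Draw $4M$ independent uniform points $\mathbf x_e$. Accept each with probability $W_e^h/2$, where $W_e^h=W^h(\mathbf x_e,\omega_u,\omega_v)$. Draw a response $y_e$ at each accepted point, and reveal all points, decisions and responses.

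Given the labels, the accepted observations are i.i.d. with the required law. The acceptance probability is at least $1/2$, so by Hoeffding's inequality fewer than $M$ are accepted with probability at most $e^{-M/2}$. It therefore suffices to compare the two mixtures in this larger experiment.

The $4M$ points define a bipartite multigraph that is independent of the labels. Let $\mathcal E$ be the event that it is a forest whose trees have at most $q$ edges. If $\mathcal E$ fails, the graph contains a tree with $q+1$ edges or a cycle with between $2$ and $q+1$ edges. The expected number of such subgraphs is at most
$$C_q'\Big\{\frac{M^{q+1}}{K^q}+\sum_{l=2}^{q+1}\Big(\frac MK\Big)^l\Big\}.$$
Choose $C'$ so large that $P(\mathcal E^c)\le(1-\alpha)/2$.

Given the points, the probability of a specified set of decisions and responses under mixture $h$ is
$$E\Big[\prod_{e\text{ accepted}}\frac{W_e^h\{1+y_em^h(\mathbf x_e)\}}4\prod_{e\text{ rejected}}\Big(1-\frac{W_e^h}2\Big)\Big].$$
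Expanding the products gives a linear combination of expressions (15) over subgraphs, with coefficients that do not depend on $h$. On $\mathcal E$, Lemma 3 shows that the two conditional laws are identical.

The two mixtures of $M$ independent observations are thus within total variation distance $(1-\alpha)/2+2e^{-M/2}$. For large $n$ and then large $Q$, the two longitudinal mixtures are at distance less than $1-\alpha$. Hence
$$\rho^*(\mathcal P_H)\ge c_qK^{-\beta}\|\varphi\|^2\ge c_\varepsilon M^{-\beta(1+\varepsilon)}.\qquad\square$$

### 6.6 Proof of Theorem 5

Take $b\equiv\infty$, so that $\kappa(x)=x$. The choice (11) satisfies (7), and $\tau^2=K^{-2\beta}+J/M+\sqrt J/n$. Theorem 2 gives the upper bound. Theorem 3, applied to independent uniform baseline covariates, gives the lower bound.

For bounded $N$, the upper bound is $n^{-\min\{\gamma,\beta\}+o(1)}$, because $2s/(4s+1)>\gamma$. The matching lower bound follows from $\mathcal P_{1/2}\subset\mathcal P_{\rm all}$ and Theorem 4(i). □

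## Reference

Abramovich, F., De Feis, I., and Sapatinas, T. (2009). Optimal testing for additivity in multiple nonparametric regression. *Annals of the Institute of Statistical Mathematics*, 61:691–714.

Bosq, D. (1997). Parametric rates of nonparametric estimators and predictors for continuous time processes. *The Annals of Statistics*, 25:982–1000.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics*, 39:2330–2355.

Carroll, R. J., Maity, A., Mammen, E., and Yu, K. (2009). Nonparametric additive regression for repeatedly measured data. *Biometrika*, 96:383–398.

Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Processes and their Applications*, 21:179–193.

Chen, X. and Klusowski, J. M. (2024). Stochastic gradient descent for additive nonparametric regression. arXiv:2401.00691.

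Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *The Annals of Statistics*, 44:1363–1399.

Erdős, P., Lovász, L., and Spencer, J. (1979). Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 165–172. Academic Press.

Fan, J. and Jiang, J. (2005). Nonparametric inferences for additive models. *Journal of the American Statistical Association*, 100:890–907.

Hu, L., Huang, T., and You, J. (2020). Unified statistical inference for a novel nonlinear dynamic functional/longitudinal data model. arXiv:2007.01784.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics*, 52:793–816.

Lin, X. and Zhang, D. (1999). Inference in generalized additive mixed models by using smoothing splines. *Journal of the Royal Statistical Society, Series B*, 61:381–400.

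Mammen, E., Linton, O. B., and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *The Annals of Statistics*, 27:1443–1490.

Mammen, E. and Sperlich, S. (2022). Backfitting tests in generalized structured models. *Biometrika*, 109:137–152.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

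Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48:1514–1538.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48:3589–3618.

Vogt, M. (2015). Testing for structural change in time-varying nonparametric regression models. *Econometric Theory*, 31:811–859.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *The Annals of Statistics*, 50:2848–2871.

Zhang, X., Park, B. U., and Wang, J.-L. (2013). Time-varying additive models for longitudinal data. *Journal of the American Statistical Association*, 108:983–998.

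Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *The Annals of Statistics*, 44:2281–2321.
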